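# The Optimal Small-Gap Error Exponent of Learning Automata with Many Actions, With and Without the Submartingale Property

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning Automata (LA) seek the best of $r$ actions from random rewards and penalties. Zhang, Oommen, Granmo and Jiao analysed the Discretized Pursuit Algorithm (DPA) with two tools: a multi-action Hoeffding bound, and a submartingale property of the optimal action's probability. We ask how much accuracy any such analysis could certify. Suppose that the best reward probability exceeds all others by at least $H$, and that the automaton knows $H$ and a deadline $T$. The Hoeffding bound gives an error of order $\exp(-H^2T/r)$, that is, the exponent $H^2/r$. We prove that no automaton has a worst-case exponent above $2(r-1)H^2/(r^2(1-H^2))$. For every $r\ge10$ we construct one whose exponent is at least $2(r-1)H^2/r^2$. For these $r$, as $H\to0$, the Hoeffding exponent can therefore be improved by exactly the factor $2(1-1/r)$. For $r\ge10^6$, the same small-gap optimum is attained by an absorbing scheme that keeps no reward estimates. Under this scheme the optimal action's probability is a submartingale from the first iteration, in every Environment.

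**Keywords:** *Learning Automata, Pursuit algorithms, Finite-time analysis, Error exponents, Submartingales, Lower bounds.*

## 1 Introduction

A learning automaton repeatedly draws an action from a probability vector, receives a random reward or penalty from its Environment, and revises the vector. Its aim is to place all the probability on the action that is rewarded most often.

The classical variable-structure schemes update the vector from the latest response alone. Their theory rests on absolute expediency, submartingales and Regular functions [3]. Estimator Algorithms (EAs) also maintain estimates of the reward probabilities, and are generally regarded as faster. Among them, the DPA [4] moves probability in fixed steps towards the action with the largest estimate.

Martin and Tilak [5] found a gap in the early convergence proofs for pursuit schemes. In response, Zhang, Oommen, Granmo and Jiao [1] proposed a new argument for the DPA, and suggested it as a template for other absorbing EAs. They later studied the DPA's finite-time behavior [2].

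### 1.1 Problem Statement

We seek the best accuracy that any automaton can guarantee at a deadline $T$, when it is told that the optimal action is better than the others by at least $H$. We also ask whether this accuracy is compatible with the submartingale property on which [1] is based.

**Prior Bounds:** This is the indifference-zone formulation of Bechhofer [6]. The number of trials needed for error $\delta$ has order $rH^{-2}\ln(1/\delta)$ [7, 8]. Two actions are well understood [9]. With three or more, adaptive sampling can beat equal sampling [10]. Komiyama, Tsuchiya and Honda [11] describe minimax exponents through variational problems, and Nitinawarat, Atia and Veeravalli [12] give upper and lower bounds for finitely many hypotheses.

**The Closest Earlier Result:** Hassidim, Kupfer and Singer [13] find an $H$-optimal action with $(1+o(1))\,r\ln(1/\delta)/(2H^2)$ trials as $r\to\infty$. Their matching lower bound concerns elimination algorithms. The factor 2 that appears below is thus anticipated in [13] for $r\to\infty$.

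**Rationale for this Paper:** We determine the exact small-gap constant for each fixed $r\ge10$, with a lower bound valid for all algorithms. To our knowledge, this constant was not known for any $r\ge3$.

**Salient Feature of the Submartingale Scheme:** Rules that raise the optimal action's expected probability at every step are closely related to the replicator dynamics [14]. They have been analysed with decreasing learning rates [15] and with state-dependent ones [16]. Our rule has a learning rate that *increases* towards the deadline. For $r\ge10^6$ and $H\to0$, no algorithm has a better worst-case exponent, whether or not it uses estimates.

## 2 Overview of the Model

We use the following notation.

- $r\ge2$: the number of actions, and $\rho=(r-1)/r^2$.
- $D=(d_1,\dots,d_r)\in[0,1]^r$: the reward probabilities.
- $m$: the index of the optimal action.
- $\mathcal D_H$, for $0<H<1$: the Environments with $d_m\ge d_j+H$ for all $j\ne m$.
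- $P(t)=(p_1(t),\dots,p_r(t))$: the action probability vector.
- $e_j$: the $j$th unit vector.
- $\mathcal F_t$: all actions, responses and internal random draws through iteration $t$.

At iteration $t+1$, an action $I$ is drawn from $P(t)$. The response is $X=1$ (reward) with probability $d_I$, and $X=0$ otherwise. An *automaton* is any rule that computes $P(t)$ from $\mathcal F_t$. It may depend on $r$, $H$ and $T$, but not on $D$.

An automaton has the *submartingale property* if
$$E[p_m(t+1)\mid\mathcal F_t]\ge p_m(t),\qquad 0\le t<T,\tag{1}$$
in every Environment with a unique optimal action, including those outside $\mathcal D_H$.

The best guaranteed error is
$$\delta_T=\inf_{\text{automata}}\ \sup_{D\in\mathcal D_H}\Pr\{P(T)\ne e_m\}.$$
We write $\delta_T^{\rm sub}$ for the same infimum over automata satisfying (1). Our lower bound concerns the smaller event $\{p_m(T)\le1/2\}$. All the results therefore also hold when success means $p_m(T)>1-\varepsilon$, for any $\varepsilon\in(0,1/2]$.

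## 3 The Previous Argument and Its Bound

Two steps of [1] concern us.

1. If two actions with gap at least $H$ are sampled fixed numbers of times $n_1$ and $n_2$, their estimates are misordered with probability at most $\exp(-2H^2/(n_1^{-1}+n_2^{-1}))$ [17]. With $T/r$ samples of each action, the error is at most
$$(r-1)\exp(-H^2T/r).\tag{2}$$
Correspondingly, when all gaps equal $H$, the figure in Eq. (57) of [1] is $(1+o(1))\,rH^{-2}\ln(1/\delta)$ as $\delta\to0$.

2. The accuracy of the estimates is used to argue that $p_m(t)$ is eventually a submartingale. Regular functions are then applied to bound the probability of wrong absorption.

The second step uses the unconditional probability that the correct action has the largest estimate. The DPA does not satisfy the conditional inequality (1). If $p_m>0$ and an inferior action's estimate is ahead by more than one response can undo, then any reward lowers $p_m$. Our proofs do not rely on the theorems of [1].

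## 4 The Optimal Error Exponent: New Bounds

**Theorem 1.**

*(a) If $r\ge10$ and $0<H<1$, every limit point of $-T^{-1}\ln\delta_T$ as $T\to\infty$ lies in*
$$\left[\,2\rho H^2,\ \frac{2\rho H^2}{1-H^2}\,\right].$$

*(b) If $r\ge10^6$ and $0<H\le1/30$, every limit point of $-T^{-1}\ln\delta_T^{\rm sub}$ lies in*
$$\left[\,2\rho H^2-C_rH^3,\ \frac{2\rho H^2}{1-H^2}\,\right],$$
*where $C_r$ depends only on $r$.*

The proof has four steps. First, we generate responses that leave two Environments plausible, whatever the automaton does. Second, we give an EA that collects enough evidence against all actions but one. Third, we define a scheme satisfying (1). Finally, we bound its error with a time-dependent function that is nearly Superregular. Theorem 1 follows by combining Theorems 2–5.

### 4.1 A Lower Bound for Every Automaton

The argument is in the spirit of Berlekamp's adversary for coding with feedback [18].

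**Theorem 2.** *Let $r\ge2$, $0<H<1$ and $L=\ln\frac{1+H}{1-H}$. For every automaton there is a $D\in\mathcal D_H$ in which*
$$\Pr\{p_m(T)\le\tfrac12\}\ge\frac1{2r}\exp\left(-\frac{2H^2(\rho T+1)}{1-H^2}-L\sqrt{2rT}\right).$$

**Proof:** Let $D^j$ give action $j$ the reward probability $(1+H)/2$, and all other actions $(1-H)/2$.

We define an auxiliary law $Q$. Under $Q$, the action $I_t$ selected at iteration $t$ is rewarded with probability $(1-H)/2+H\theta_t$. Here $\theta_t\in[0,1]$ depends on the past and on $I_t$. Put
$$C_j(t)=\sum_{s\le t}\bigl(\theta_s-\mathbf 1\{I_s=j\}\bigr)^2,\qquad B_j(t)=\rho T-C_j(t).$$

Initially take $\theta_t=1/r$. Each iteration then adds $1-1/r$ to $\sum_jC_j$, so
$$\sum_jB_j(t)=(1-1/r)(T-t).\tag{3}$$
Let $\tau$ be the first time at which some index $k$ satisfies
$$B_k(\tau)\ge(1-1/r)^2(T-\tau).$$
Equation (3) at $t=T$ shows that $\tau\le T$.

For $t<\tau$, removing the largest term from (3) leaves more than $(r-1)(T-t)/r^2$. Hence at least two of the $B_j(t)$ exceed $(T-t)/r^2$. Each $B_j$ falls by at most 1 per iteration, so some $l\ne k$ satisfies
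$$B_l(\tau)\ge(T-\tau)/r^2-1.$$
This also holds if $\tau=0$, since $\rho\ge1/r^2$.

After time $\tau$, take
$$\theta_t=\tfrac1r\mathbf 1\{I_t=k\}+\left(1-\tfrac1r\right)\mathbf 1\{I_t=l\}.$$
Each iteration now adds at most $(1-1/r)^2$ to $C_k$, and at most $1/r^2$ to $C_l$. Thus both $C_k(T)$ and $C_l(T)$ are at most $\rho T+1$ on every path.

One of $p_k(T)$ and $p_l(T)$ is at most $1/2$. Consequently, for some fixed $j$, the event
$$A_j=\{p_j(T)\le\tfrac12,\ C_j(T)\le\rho T+1\}$$
has $Q$-probability at least $1/r$.

For $a,b\in[\frac{1-H}2,\frac{1+H}2]$, the Bernoulli relative entropy satisfies
$$\mathrm{kl}(a,b)=\int_a^b\frac{z-a}{z(1-z)}\,dz\le\frac{2(a-b)^2}{1-H^2}.$$
The log-likelihood ratio of $Q$ to $D^j$ is therefore at most
$$\frac{2H^2C_j(T)}{1-H^2}+M_T,$$
where $M$ is a centered $Q$-martingale with $E_Q[M_T^2]\le L^2T$. By Chebyshev's inequality, $A_j\cap\{M_T\le L\sqrt{2rT}\}$ has $Q$-probability at least $1/(2r)$. Changing measure on this event proves the theorem. ∎

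### 4.2 An Estimator Algorithm for $r\ge10$

The algorithm compares each action with a weighted mixture of the others. The following lemma supplies the sampling proportions $w_j$ and the comparison weights $a_{ji}$.

**Lemma 1.** *Let $r\ge10$, and let $\nu$ be a probability vector with $0<\nu_j\le1/2$ for all $j$. There are a positive probability vector $w$ and numbers $a_{ji}\ge0$, $i\ne j$, such that $a_j:=\sum_{i\ne j}a_{ji}\le1$, $\ \nu_ja_{ji}=\nu_ia_{ij}$, and*
$$\sum_j\nu_j\left(2a_j-\frac{a_j^2}{w_j}-\sum_{i\ne j}\frac{a_{ji}^2}{w_i}\right)\ge\rho.\tag{4}$$

**Proof:** Given a connected graph on the actions, let $b_j$ be the sum of $\nu_i$ over the neighbors $i$ of $j$. Put
$$\sigma_j=\sqrt{\nu_jb_j(\nu_j+b_j)},\qquad \Sigma=\sum_j\sigma_j,\qquad w_j=\sigma_j/\Sigma.$$
Set $a_{ji}=\sqrt\rho\,\nu_i/\Sigma$ for neighbors, and $a_{ji}=0$ otherwise. The symmetry condition holds, and the left side of (4) equals
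$$\frac{2\sqrt\rho}{\Sigma}\sum_j\nu_jb_j-\frac{\rho}{\Sigma^2}\sum_j\frac{\sigma_j^2}{w_j}=\frac{2\sqrt\rho}{\Sigma}\sum_j\nu_jb_j-\rho.$$
Since $\sqrt\rho\le0.3$, it suffices to find a graph with $\Sigma\ge0.4$ and
$$\sum_j\nu_jb_j\ge\sqrt\rho\,\Sigma.\tag{5}$$

*Case 1: all $\nu_j\le1/5$.* Take the complete graph. Then $\sigma_j=\sqrt{\nu_j(1-\nu_j)}$ and $\nu_jb_j=\sigma_j^2$. Also $\Sigma\ge1$, because $\sigma_j\ge\nu_j$.

The concave function $\sqrt{z(1-z)}$ has chord slope 1 between $1/10$ and $1/5$. As $1/r\le1/10$ and $\nu_j\le1/5$, it follows that $|\sigma_j-\sqrt\rho|\ge|\nu_j-1/r|$. Summing the identity
$$2(\sigma_j^2-\sqrt\rho\,\sigma_j)=(\sigma_j-\sqrt\rho)^2-\left(\nu_j-\tfrac1r\right)^2+\left(1-\tfrac2r\right)\left(\nu_j-\tfrac1r\right)$$
over $j$ gives (5).

*Case 2: some $\nu_k=v\in(1/5,1/2]$.* Take the star with center $k$. Then $\sum_j\nu_jb_j=2v(1-v)$ and $\sigma_k=\sqrt{v(1-v)}\ge0.4$. By Cauchy–Schwarz,
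$$\sum_{j\ne k}\sigma_j\le\sqrt{v(1-v)}\,\sqrt{1+(r-2)v}.$$
With $z=1/r$, inequality (5) therefore follows from
$$2\sqrt{v(1-v)}\ge\sqrt{z(1-z)}+\sqrt{(1-z)\bigl(v+z(1-2v)\bigr)}.\tag{6}$$

On $0<z\le1/10$, the first term on the right has derivative at least $4/3$. The second radicand is at least $0.18$ and has derivative at least $-1/2$, so the second term has derivative greater than $-1$. The right side is thus largest at $z=1/10$, where it equals
$$0.3+0.3\sqrt{1+8v}\le0.675+0.6v.$$
The concave left side of (6) exceeds this line at $v=1/5$ and at $v=1/2$. This proves (6). ∎

We use two standard facts.

* **Hoeffding's lemma** [17]. The mean $\bar X$ of $n$ independent Bernoulli($d$) variables satisfies $E[e^{s(\bar X-d)}]\le e^{s^2/(8n)}$ for all real $s$.
* **Exponential weights** [19, Theorem 2.2]. Suppose that $M$ experts incur arbitrary losses in an interval of length $R$, over $K$ rounds. Weight each expert in proportion to $\exp(-\zeta\cdot\text{its past total loss})$, where $\zeta=R^{-1}\sqrt{8\ln M/K}$. Then the sum of the weighted average losses exceeds the smallest total loss by at most $R\sqrt{(K/2)\ln M}$.

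Our use of the second fact follows Blackwell's idea of approachability [20].

**Theorem 3.** *For $r\ge10$ and $0<H<1$, we have $\delta_T\le\exp\bigl(-2\rho H^2T+O_r(T^{4/5})\bigr)$.*

**Proof:** Let $n=\lceil T^{1/5}\rceil$, and use $K=\lfloor T/(n+r)\rfloor$ blocks. The algorithm keeps a total $G_j$ of evidence against each action $j$, initially zero. The experts are the unordered pairs $\{i,j\}$ of distinct actions, with total losses $(G_i+G_j)/2$. Take $R=24n^2$. Each block proceeds as follows.

1. From the normalized exponential weights $\omega_{\{i,j\}}$, form $\nu_j=\frac12\sum_{i\ne j}\omega_{\{i,j\}}$. This is a positive probability vector with $\nu_j\le1/2$. Apply Lemma 1 to it.
2. Select each action $j$ exactly $n_j=\lceil nw_j\rceil$ times. Let $\bar X_j$ be its mean response in the block.
3. Add to $G_j$ the quantity
$$g_j=4Hn\sum_{i\ne j}a_{ji}(H+\bar X_i-\bar X_j)-2H^2n^2\left(\frac{a_j^2}{n_j}+\sum_{i\ne j}\frac{a_{ji}^2}{n_i}\right).$$

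At the deadline, all probability is placed on an action with the smallest $G_j$.

In $\sum_j\nu_jg_j$ the sample means cancel, by the symmetry in Lemma 1. Hence (4) gives $\sum_j\nu_jg_j\ge2\rho H^2n$ for every outcome. This sum is the experts' weighted average loss, and $|g_j|\le12n^2$. On every path, therefore,
$$\min_{i\ne j}\frac{G_i+G_j}2\ \ge\ \Gamma:=2\rho H^2nK-24n^2\sqrt{K\ln r}=2\rho H^2T-O_r(T^{4/5}).$$
If the algorithm errs, some $G_j$ with $j\ne m$ is at most $G_m$, and so $G_m\ge\Gamma$.

Since $H+d_i-d_m\le0$ for $i\ne m$, Hoeffding's lemma shows that $e^{g_m}$ has conditional mean at most 1 in each block. Thus $E[e^{G_m}]\le1$, and Markov's inequality bounds the error by $e^{-\Gamma}$. ∎

### 4.3 A Scheme under which $\{p_m(t)\}$ is a Submartingale

The preceding EA ends by jumping to a unit vector, and does not satisfy (1). We now give a scheme that does. In the rest of Section 4, assume $r\ge10^6$, $H\le1/30$ and $T\ge1000/H^2$. Put
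$$\beta=1-\frac2r,\qquad\lambda_t=\frac{2}{\beta H(T-t)}.$$
Call action $\ell$ *dominant* if $p_\ell\ge25p_j$ for all $j\ne\ell$.

**Stage 1.** Start from the uniform vector. While no action is dominant and $t<(1-H)T$, let $S=\{j:p_j\ge\lambda_t\}$ and $p_S=\sum_{j\in S}p_j$. If the selected action $I$ lies in $S$, update
$$p_j\leftarrow p_j+\lambda_t\left(X-\tfrac12\right)\bigl(p_S\mathbf 1\{I=j\}-p_j\bigr),\qquad j\in S.\tag{7}$$
Otherwise make no change. If time runs out with no dominant action, freeze $P$.

**Stage 2.** When an action $\ell$ becomes dominant, fix $f=\min\{0.9p_\ell,\,0.1\}$. In the next iteration, choose one rival $j\ne\ell$ with probability $p_j/(1-p_\ell)$, and give it the entire mass $1-p_\ell$.

Thereafter write $p=p_\ell$, and let $u=1-p$ be the rival's probability. While $u>0$, update
$$p\leftarrow p+2H(p-f)\,\xi,\qquad \xi=\left(X-\tfrac12\right)\bigl(\mathbf 1\{I=\ell\}-p\bigr).\tag{8}$$
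If the resulting $u$ is below $H$, replace it by $H$ with probability $u/H$, and by $0$ otherwise. The state $u=0$ is absorbing.

Apart from $P$ and the clock, the scheme stores only its current stage, $\ell$ and $f$.

**Theorem 4.** *This scheme is well defined and has the submartingale property.*

**Proof:** The increments in (7) sum to zero, and each has size at most $\lambda_t/2$. So $P$ remains a probability vector. For $j\in S$, the conditional mean increment is
$$\lambda_tp_j\sum_{i\in S}p_i(d_j-d_i),$$
which is nonnegative for $j=m$.

While no action is dominant, every $p_j$ is below $25/26$. Throughout Stage 1 we also have $\lambda_t<0.0021$. Hence every $p_j\le26/27$ when Stage 1 ends, and Stage 2 starts with $u\ge H$.

The increment in (8) has size at most $H(p-f)\le H$, so it preserves $f<p\le1$. Its conditional mean is $2H(p-f)pu(d_\ell-d_j)$, which favors the better of the two remaining actions. Both random reallocations preserve the mean of every coordinate. ∎

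### 4.4 The Accuracy of the Submartingale Scheme

We begin with Stage 2, which is proportional betting with the capital $p-f$.

**Lemma 2.** *Let $D\in\mathcal D_H$. Conditionally on a history in which Stage 2 starts with $\ell=m$, the probability that $u\ne0$ after $n$ iterations of (8) is at most*
$$\frac{11r}{H}\exp\bigl(-nH^2[f(1-f)-H]\bigr).$$

**Proof:** Put $b=1-f$, and consider the convex function
$$V(u)=\frac{u}{b-u}=\frac b{p-f}-1.$$
Update (8) multiplies $p-f$ by $1+2H\xi$. Conditionally on the past, $E[\xi]\ge puH$ and $E[\xi^2]=pu/4$.

For $|z|\le H$ we have $(1+z)^{-1}\le1-z+z^2/(1-H)$. So the value $u^\circ$ before rounding satisfies
$$E[V(u^\circ)]\le V(u)\bigl(1-bpH^2(1-2H)\bigr).\tag{9}$$

To handle the rounding, let $c=HV'(H)-V(H)=H^2/(b-H)^2$. Define
$$U(u)=\begin{cases}V'(H)\,u,&u\le H,\\ V(u)+c,&u\ge H.\end{cases}$$
Convexity gives $U\le V+c$. Rounding preserves the mean of $U$, since $U$ is linear on $[0,H]$. For $u\ge H$, moreover, $V(u)/U(u)\ge V(H)/U(H)=(b-H)/b$.

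By (9), each iteration therefore multiplies the mean of $U$ by at most
$$1-f(b-H)H^2(1-2H)\le\exp\bigl(-H^2[fb-H]\bigr).$$
Initially $p-f\ge1/(10r)$, so $U\le11r$. Whenever $u\ne0$ we have $U\ge H$. Markov's inequality completes the proof. ∎

For Stage 1 we need a potential function. For $0\le p<1$, put
$$y=\sqrt{\frac{(r-1)p}{1-p}},\qquad x=y-1,\qquad \eta=\frac1{5\sqrt r},\qquad \phi(y)=1+2\beta x+\beta\eta x^2.$$
The function $\phi$ is increasing. Also let
$$h(s)=\begin{cases}0,&0\le s\le1,\\ (s-1)^2/4,&1\le s\le2,\\ s/2-3/4,&s\ge2.\end{cases}$$
Directly from this definition,
$$h'(s)^2\le h(s),\qquad h(s)\ge\frac s2-\frac34,\qquad sh'(s)\le h(s)+\frac34.\tag{10}$$
Set $F(p)=\rho\,\phi(y)$ and $\chi(p)=\rho\,h(\sqrt{rp})$. For $i\ne m$, define
$$\psi_i(P)=F(p_m)-\chi(p_i).$$

Let $\mathrm{Cov}_P$ and $\mathrm{Var}_P$ denote the covariance and variance of vector coordinates when the index is drawn from $P$. Define
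$$\mathcal L\psi=\frac2{\beta H}\mathrm{Cov}_P(\nabla\psi,D)-\frac1{\beta^2}\mathrm{Var}_P(\nabla\psi)-\psi.$$

**Lemma 3.** *Let $D\in\mathcal D_H$ and $i\ne m$.*

1. *At the uniform vector, $\psi_i=\rho$.*
2. *If $p_i\ge25p_m$, then $\psi_i\le0$.*
3. *If $p_m\le26/27$, then $\psi_i\le0.016$. If $m$ is also dominant, then $2\psi_i\le f(1-f)$, where $f=\min\{0.9p_m,0.1\}$.*
4. *If $p_m\le25/26$ and $\psi_i>0$, then $\mathcal L\psi_i\ge0$.*

**Proof:** Write $A=p_m$, $B=p_i$ and $s=\sqrt{rB}$, and evaluate $y$ at $A$. With $W=1+(y^2-1)/r$, we have
$$A=\frac{y^2}{rW},\qquad A(1-A)=\frac{\rho y^2}{W^2},\qquad A(1-A)F'=\frac\rho2\,y\phi',\qquad B\chi'=\frac\rho2\,sh'.\tag{11}$$

*Part 1.* Here $y=s=1$.

*Part 2.* Here $A\le1/26$, whence $s\ge4.9y$ and $\eta y\le0.04$. By (10),
$$\phi\le2y-1+\tfrac4r+\eta(y^2+1)\le2.04y-0.99\le2.45y-0.75\le h(s).$$

*Part 3.* For $y\ge1$ we have $\phi\le2y-1+\eta y^2$. Since $\phi$ is increasing and $y\le\sqrt{26r}$, it follows that $\phi/r\le15.4/\sqrt r<0.016$. This gives the first claim.

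If $m$ is dominant, then $y\ge5$. By (11),
$$\frac{F(A)}A\le\frac{\phi}{y^2}+\frac\phi r\le0.36+\eta+0.016<0.405.$$
Thus $\psi_i\le F(A)\le\min\{0.405A,\,0.045\}=0.45f\le f(1-f)/2$.

*Part 4.* We first show that the least favorable case has all gaps equal to $H$. Since $\phi>h$, and by (10),
$$y\phi'=\phi+2\beta-1+\beta\eta(y^2-1)\ge\phi+\tfrac34\ge sh'.$$
By (11), the $P$-mean of the gradient, $\bar g=AF'-B\chi'$, is therefore nonnegative. Also $\partial_j\psi_i\le0$ for $j\ne m$. Hence
$$\mathrm{Cov}_P(\nabla\psi_i,D)=\sum_{j\ne m}p_j(\bar g-\partial_j\psi_i)(d_m-d_j)\ge H\bigl[A(1-A)F'+AB\chi'\bigr].$$
The variance equals $A(1-A)F'^2+B(1-B)\chi'^2+2ABF'\chi'$. Consequently $\mathcal L\psi_i\ge J_1+J_2+J_3$, where
$$J_1=A(1-A)\left(\frac{2F'}\beta-\frac{F'^2}{\beta^2}\right)-F,\qquad J_2=\chi-\frac{B(1-B)\chi'^2}{\beta^2},\qquad J_3=\frac2\beta AB\chi'\left(1-\frac{F'}\beta\right).$$

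Put $\mu=(y+1)/r$, so that $W=1+\mu x$. The condition $A\le25/26$ gives $W\le26$ and $\mu\le5.001/\sqrt r$. Substituting (11) and expanding,
$$\frac{J_1}\rho=2y(1+\eta x)-W^2(1+\eta x)^2-\phi=x^2\left[(2-\beta)\eta-\frac2r-2\mu\eta-(\mu+\eta W)^2\right].$$
The three subtracted terms total at most $109/r$. Since $r\ge10^6$, we have $\eta\ge200/r$. Therefore
$$J_1\ge90\rho x^2/r.\tag{12}$$
From (10) and (11),
$$J_2\ge\rho\left(h-\frac{h'^2}{4\beta^2}\right)\ge\frac\rho2\,h'^2.\tag{13}$$

Finally,
$$\frac{F'}\beta=\frac{W^2(1+\eta x)}y=\frac{1+\gamma x}y,\qquad\text{where }\gamma=\mu+W(\mu+\eta W)\in[0,\,0.28].$$
It follows that
$$J_3=\rho\,\frac{1-\gamma}\beta\cdot\frac Ay\cdot s\,h'\,x.$$
This is nonnegative if $x\ge0$. If $x<0$, then $A/y\le1/(r-1)$, and $h<\phi<1$ forces $s\le3.5$. In that case
$$J_3\ge-\frac{4\rho}r|x|h'\ge-\rho\left(\frac{8x^2}{r^2}+\frac{h'^2}2\right).$$
Adding (12) and (13) proves the claim. ∎

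We now exponentiate the potential. This is a time-dependent form of the Regular-function method of [1, 3], and is also familiar as the subsolution method of large deviations [21].

**Theorem 5.** *Let $r\ge10^6$ and $0<H\le1/30$. For all $T$ sufficiently large in terms of $r$ and $H$, the scheme satisfies*
$$\sup_{D\in\mathcal D_H}\Pr\{P(T)\ne e_m\}\le\exp\bigl(-(2\rho H^2-C_rH^3)T\bigr).$$

**Proof:** For $i\ne m$, let
$$\Phi_i(t)=\exp\bigl(-2H^2(T-t)\,\psi_i(P(t))\bigr).$$
Let $\tau$ be the first time at which Stage 1 ends or some $\psi_i$ is nonpositive. All the error terms below are uniform in $D$ and in the history.

Fix $t<\tau$. Then $p_m\le25/26$, and $\phi>0$ implies $y>0.4$. On the larger set where $p_m\le26/27$ and $y\ge1/3$, the gradient of $\psi_i$ is bounded and Lipschitz, with constants depending only on $r$. Since $\lambda_t=O_H(1/T)$, the next step stays in this set when $T$ is large.

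The event $I\notin S$ has probability at most $r\lambda_t$. Outside it, the increment in (7) equals $\lambda_t(X-\frac12)(e_I-P)+O_r(\lambda_t^2)$. Put
$$Z=\left(X-\tfrac12\right)\Bigl(\partial_I\psi_i-\sum_jp_j\,\partial_j\psi_i\Bigr).$$
Taylor's formula gives
$$E\left[\frac{\Phi_i(t+1)}{\Phi_i(t)}\,\middle|\,\mathcal F_t\right]=E\left[\exp\left(2H^2\psi_i-\frac{4H}\beta Z\right)\middle|\,\mathcal F_t\right]+O_{r,H}(1/T).$$

Here $|Z|=O_r(1)$, and the first two conditional moments of $Z$ are $\mathrm{Cov}_P(\nabla\psi_i,D)$ and $\frac14\mathrm{Var}_P(\nabla\psi_i)$. Expand $e^{-4HZ/\beta}$ to second order and use $1+z\le e^z$. The expectation on the right is then at most
$$\exp\bigl(-2H^2\mathcal L\psi_i+O_r(H^3)\bigr).$$
By Lemma 3(4), this is at most $e^{O_r(H^3)}$. Optional stopping and Lemma 3(1) now yield
$$E[\Phi_i(\tau)]\le\exp\bigl(-2\rho H^2T+O_r(H^3)\,T+O_{r,H}(1)\bigr).\tag{14}$$

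There are three possibilities at time $\tau$.

* Some $\psi_i\le0$. Then $\Phi_i(\tau)\ge1$.
* We have $\tau\ge(1-H)T$. Then Lemma 3(3) gives $\Phi_i(\tau)\ge e^{-H^3T}$ for every $i\ne m$.
* Neither of these holds. Then an action is dominant, and by Lemma 3(2) it is $m$. Apply Lemma 2 with $n=T-\tau-1$, together with Lemma 3(3). The conditional error probability is at most $(12r/H)e^{H^3T}\Phi_i(\tau)$, for any $i\ne m$.

In every case,
$$\Pr\{P(T)\ne e_m\mid\mathcal F_\tau\}\le\frac{12r}H\,e^{H^3T}\sum_{i\ne m}\Phi_i(\tau).$$
Take expectations and use (14). For large $T$, the factors that do not depend on $T$ are at most $e^{H^3T}$. ∎

**Remark:** Fix $r\ge10$ and $H$, and let $\delta\to0$. By Theorem 1(a), the shortest deadline that guarantees error at most $\delta$ lies between $1-H^2-o(1)$ and $1+o(1)$ times
$$\frac{r^2}{2(r-1)}\cdot\frac{\ln(1/\delta)}{H^2}.$$
For small gaps, the coefficient $r$ in the equal-gap case of Eq. (57) of [1] can thus be replaced by $r^2/(2(r-1))$ with a suitable algorithm, and by nothing smaller with any algorithm.

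## 5 The Difference between the Hoeffding Exponent and the Optimal Exponent

The following interpretation is informal, and is not used in the proofs.

Under equal sampling, the likeliest error involves only two actions. Their estimates meet halfway, and the samples of the other $r-2$ actions do nothing to separate them. This accounts for (2). An adaptive scheme can direct its samples to such a pair. The difficult responses are then those that make all $r$ actions look alike, as in the first phase of the proof of Theorem 2.

The EA of Section 4.2 copes with these responses by balancing stored evidence. The scheme of Section 4.3 holds its evidence in $P$ itself. Its early steps are small, so an action with poor initial responses keeps enough probability to recover. The steps grow as the remaining time shrinks, because that probability then buys fewer future samples.

## 6 Conclusions

For $r\ge10$, with a known gap bound $H$ and a known deadline, the best worst-case error exponent is $(2(r-1)/r^2+o(1))H^2$ as $H\to0$. This is $2(1-1/r)$ times the multi-action Hoeffding exponent. For $r\ge10^6$, an absorbing scheme without reward estimates attains the same limit while having the submartingale property.

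We have not determined the optimum for $3\le r\le9$, nor the optimum under (1) for $r<10^6$. In those ranges we prove only the bound of Theorem 2. The threshold $10^6$ comes from convenient constants in Lemma 3 and has not been optimized. We also leave open the exact exponent at a fixed gap, and the case in which $H$ is unknown.
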